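# Exact Minimax Regret for Shrinkage Prediction under a Spiked Covariance Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction in a high-dimensional hierarchical Gaussian model whose spiked covariance is learned from an auxiliary sample. Banerjee, Mukherjee and Paul (2021) proved that their rule, CASP, approaches the oracle in a class of coordinate-wise shrinkage rules. We replace that class by the class of all predictive rules. For quadratic, generalized absolute and Linex losses, we find the exact local asymptotic minimax regret relative to the Bayes rule that knows the covariance, and we construct a single rule that attains it. The spikes may be weak or repeated, and the number of aggregated targets may be proportional to the dimension. Under quadratic loss, the new rule is asymptotically never worse than the coordinate-wise oracle, whose regret can exceed the optimum by an arbitrarily large factor.

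**Keywords:** shrinkage prediction, spiked covariance, minimax regret, aggregated targets, Krylov subspaces, asymmetric loss

## 1. Introduction

Forecasts of many correlated quantities, such as the sales at a chain of stores, benefit from shrinkage. The right amount of shrinkage depends on a covariance matrix that is often estimated from about as many observations as it has rows. When a few factors drive the dependence, the question is how much of their benefit a forecaster can recover.

Banerjee, Mukherjee and Paul (2021), henceforth BMP, addressed this question with bias-corrected sample eigenvectors, followed by a rescaling of each coordinate of the forecast. Their oracle theorem (Theorem 2A) says that in dimension $n$ the relative squared distance from CASP to the best such rescaling is $O_p(\log n/n)$. Their Theorem 2B treats $p=o(n)$ aggregated targets. Both require spikes above the phase transition.

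These theorems compare CASP only with rescalings of one base rule. Their scale is also coarse. For typical data, a relative error of $\log n/n$ is a total squared error of order $\log n$, while even a rule that ignores the spikes has bounded total regret. We work with total regret up to $o(1)$ and prove the following.

1. **Optimality among all rules.** We determine the exact local minimax regret and attain it adaptively (Theorem 1A).
2. **Improvement on the oracle.** The new rule asymptotically dominates the oracle of BMP under quadratic loss. For delocalized eigenvectors we compute the gap (Theorem 2).
3. **Aggregation of any size.** For $p\le n$ targets, the optimal regret is given by a matrix fixed point (Theorem 1B). The optimal rule can use spikes that produce no outlying sample eigenvalue.

The closest work on optimal shrinkage optimizes within spectral classes. Donoho, Gavish and Johnstone (2018) treat covariance estimation, Dobriban, Leeb and Singer (2020) treat in-sample and out-of-sample prediction, and Leeb (2021) treats weighted and submatrix denoising. The weights in (6) below are the analogue, for this model, of the out-of-sample weights of Dobriban et al.

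Our fixed point is the Gaussian case of the state evolution equations for Bayesian low-rank matrix estimation (Lesieur et al., 2017; Miolane, 2017; Reeves, 2020; Behne and Reeves, 2022). Those papers concern recovery of the observed signal matrix under a known prior. Here the target is a new observation, and the rule must work for every covariance matrix in the class.

We borrow several techniques:

- The lower bound uses the cavity method as in Miolane (2017), decorrelation by side information (Montanari, 2008; El Alaoui and Montanari, 2022), and the second moment method (Ingster and Suslina, 2003).
- The upper bound uses Gaussian conditioning (Bayati and Montanari, 2011; Bolthausen, 2014).
- Quadratic forms are estimated by polynomial approximation and sample splitting (Kong and Valiant, 2018; Koltchinskii and Li, 2023; see also Hong, Li and Pan, 2026).
- Lu, Goodhill and Hu (2026) also minimize an estimated risk over a Krylov space, in regression.

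Section 2 sets up the model and Section 3 defines the rule. Sections 4 and 5 treat the disaggregated and aggregated models. Proofs are in Appendix A.

## 2. Predictive model

The past $X$ and the future $Y$ are independent given $\theta$, with

$$X\mid\theta\sim N_n(\theta,\Sigma),\qquad Y\mid\theta\sim N_n(\theta,m_0^{-1}\Sigma),\qquad \theta\sim N_n(\eta,\tau\Sigma^\beta).$$

The constant $m_0>0$ and the hyper-parameters $\eta,\tau,\beta$ are given. We also observe an independent sample $W_1,\dots,W_m$ from $N_n(0,\Sigma)$, with sample covariance $S$.

### 2.1 Aggregated targets and assumptions

We predict $AY$ from $AX$ and the auxiliary sample, where $A$ is a known $p\times n$ matrix. The disaggregated model has $A=I$. Fix an integer $K\ge1$ and a bound $\kappa>1$, and let $n\to\infty$.

**A1 Asymptotic regime:** $p/m\to\rho_1$ and $(n-p)/m\to\rho_2$, with $\rho=\rho_1+\rho_2\in(0,\infty)$. Either limit may be zero.

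**A2 Aggregation matrix:** $AA^T=I_p$. Normalized totals over disjoint groups are an example.

**A3 Spiked covariance:** $\Sigma=\ell(I+VV^T)$, where $V\in\mathbb R^{n\times K}$ and $\|V\|^2\le\kappa$. Also $\ell,\tau\in[1/\kappa,\kappa]$ and $\beta\in[0,\kappa]$.

Thus $K$ is only an upper bound on the number of spikes. Put

$$\Pi_1=A^TA,\quad \Pi_2=I-\Pi_1,\quad M_a=V^T\Pi_aV,\quad M=M_1+M_2,\quad U=AV .$$

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $P_{\mathcal U}$ for the projection onto a subspace $\mathcal U$. Constants $C,c>0$ do not depend on $n$.

### 2.2 Loss functions

A forecast $q$ incurs the loss $\sum_{i=1}^p\mathcal L((AY)_i-q_i)$. For $Z\sim N(0,1)$, let $\mathcal F(v)$ minimize $t\mapsto\mathbb E\mathcal L(\sqrt vZ-t)$, and let $r(v)$ be the minimum.

| Loss | $\mathcal L(t)$ | $\mathcal F(v)$ | $r(v)$ |
|---|---|---|---|
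| Quadratic | $t^2$ | $0$ | $v$ |
| Generalized absolute | $bt^++b't^-$ | $z\sqrt v$ | $(b+b')e^{-z^2/2}\sqrt{v/(2\pi)}$ |
| Linex | $b(e^{-at}+at-1)$ | $-av/2$ | $ba^2v/2$ |

Here $b,b'>0$, $a\ne0$, and $z$ is the $b/(b+b')$ quantile of $Z$. In each case $r$ is concave. The excess loss $D(v,t)=\mathbb E\mathcal L(\sqrt vZ-\mathcal F(v)-t)-r(v)$ is convex in $t$, and uniformly on compact subsets of $(0,\infty)\times\mathbb R$,

$$D(v,t)=r'(v)t^2+O(|t|^3).\tag{1}$$

### 2.3 Bayes predictors under known covariance

For positive semidefinite matrices $R,Q$, define $[R;Q]=R(I+QR)^{-1}$. This equals $(R^{-1}+Q)^{-1}$ when $R$ is invertible. In the semidefinite order it is increasing in $R$, and decreasing and convex in $Q$. Also $[[R;Q];Q']=[R;Q+Q']$.

Let $\psi(t)=\{(1+t)^\beta-1\}/t$, with $\psi(0)=\beta$, and set

$$J_0=\ell+\tau\ell^\beta,\qquad h_0=\tau\ell^\beta/J_0,\qquad \sigma_0^2=\ell(h_0+m_0^{-1}),$$

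$$\Lambda=(1-h_0)I+h_0\psi(M),\qquad \Gamma=h_0(1-h_0)\{\psi(M)-I\},$$

$$\Omega=I+U\Lambda U^T,\qquad \Delta=U\Gamma U^T,\qquad x=A(X-\eta)/\sqrt{J_0}.$$

For $K\times K$ matrices $\Xi\succeq0$, define the increasing function

$$g(\Xi)=\operatorname{tr}\big(\Xi\,\Gamma\,[\Xi;\Lambda]\,\Gamma\big).\tag{2}$$

**Lemma 1** (Bayes predictor and the value of a subspace).

*(a) We have $x\sim N(0,\Omega)$. Given $x$, the vector $AY$ is Gaussian with mean $A\eta+\sqrt{J_0}(h_0x+\Delta\Omega^{-1}x)$. Its variances satisfy $0\le\sigma_i^2-\sigma_0^2\le C\|U^Te_i\|^2$. The Bayes predictor $q^{\rm B}$ adds $\mathcal F(\sigma_i^2)$ to the $i$th mean.*

*(b) For a $p\times p$ matrix $B$, let $\mathcal G(B)=2\operatorname{tr}(B\Delta)-\operatorname{tr}(B\Omega B^T)$. Then*

$$\mathbb E\|Bx-\Delta\Omega^{-1}x\|^2=g(M_1)-\mathcal G(B).$$

*For an orthogonal projection $P$, the maximum of $\mathcal G$ over $B=PBP$ is $g(U^TPU)$. It is attained with $\|B\|_*\le C_0=C_0(K,\kappa)$.*

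### 2.4 Prediction under an unknown covariance

The regret of a rule $q$ is

$$\mathcal R(q;\Sigma)=\sum_{i=1}^p\mathbb E\big\{\mathcal L((AY)_i-q_i)-\mathcal L((AY)_i-q_i^{\rm B})\big\}=\sum_{i=1}^p\mathbb E D(\sigma_i^2,q_i-q_i^{\rm B}).$$

It is not divided by $p$. We write $\mathcal R(q\mid W)$ for the regret conditional on the auxiliary sample and on any randomization in the rule.

For $\nu>0$, let $\mathcal N_\nu(\Sigma)$ consist of the matrices $\ell(I+V'V'^T)$ that satisfy A3, have the same $\ell$ as $\Sigma$, and obey $\|V'^T\Pi_aV'-M_a\|\le\nu$ for $a=1,2$. A rule designed for this set may use the noise level, the approximate spike sizes, and the approximate position of the spikes relative to $A$.

## 3. Proposed methodology

By Lemma 1, a subspace is valuable when it captures much of $U$. We build candidate subspaces from most of the auxiliary sample and use the rest to choose a shrinkage matrix on one of them.

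### 3.1 Estimation of quadratic forms on candidate subspaces

Fix small $\delta,\varepsilon>0$ and put $d=\lceil\varepsilon m\rceil$. Let $S'$ be the sample covariance of the first $m'=\lfloor(1-\delta)m\rfloor$ observations. Let $\hat\ell$ be $\operatorname{tr}(S')/n$, clipped to $[1/\kappa,\kappa]$. Substituting it for $\ell$ gives $\hat J_0,\hat h_0,\hat\sigma_0^2$.

**Definition 1** (Candidate subspaces). *For $a=1,2$, draw a uniformly random subspace $\mathcal E_a$ of the range of $\Pi_a$, of dimension $\min(d,\operatorname{rank}\Pi_a)$. Enumerate, by description length, all tuples $(\pi_{j,1},\dots,\pi_{j,2K^2})$ of polynomials with rational coefficients in two noncommuting variables. Set*

$$\mathcal U_j=\sum_{k=1}^{2K^2}A\,\pi_{j,k}(S',\Pi_1)\,(\mathcal E_1\oplus\mathcal E_2),\qquad 1\le j\le n.$$

*Let $\mathcal U_0$ be spanned by the leading $\min(K,p)$ eigenvectors of $AS'A^T$ and the coordinate vectors at its $\min(d,p)$ largest diagonal entries.*

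Choose a polynomial $\sum_{j=0}^L a_jt^j$ within $\delta$ of $t^\beta$ on $[1/\kappa,\kappa(1+\kappa)]$. A Taylor polynomial at the right endpoint works, with degree and coefficient bounds depending only on $\delta$ and $\kappa$. Split the held-out observations into $L$ equal batches, with sample covariances $S_1,\dots,S_L$. Let $\hat T$ be the symmetric part of $a_0I+\sum_{j\ge1}a_jS_1\cdots S_j$.

**Lemma 2** (Validation). *For each $\delta$ there are $\varepsilon,c>0$ with the following property. For large $n$, uniformly under A1–A3, with probability at least $1-e^{-cm}$ we have $|\hat\ell-\ell|\le\delta$ and*

$$|u^TA(S_1-\Sigma)A^Tu|+|u^TA(\hat T-\Sigma^\beta)A^Tu|\le3\delta$$

*for all unit vectors $u\in\mathcal U_j+\operatorname{span}(e_i)$, all $0\le j\le n$ and all $i\le p$.*

We use this $\varepsilon=\varepsilon(\delta)$ in the rule.

### 3.2 Subspace shrinkage

**Definition 2** (Subspace shrinkage rule). *Put*

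$$\hat\Omega=A(S_1+\tau\hat T)A^T/\hat J_0,\qquad \hat\Delta=\tau A\hat TA^T/\hat J_0-\hat h_0\hat\Omega .$$

*Discard any candidate on which $\hat\Omega$ is not positive semidefinite. Let $\hat B$ maximize $2\operatorname{tr}(B\hat\Delta)-\operatorname{tr}(B\hat\Omega B^T)$ over the remaining $j$ and all $B=P_{\mathcal U_j}BP_{\mathcal U_j}$ with $\|B\|_*\le C_0$. If none remains, take $\hat B=0$. With $\hat G=\hat h_0I+\hat B$, define*

$$\hat q_i=(A\eta)_i+e_i^T\hat GA(X-\eta)+\mathcal F(\hat v_i).$$

To define $\hat v_i$, note that given the auxiliary sample, the prediction error in coordinate $i$ has variance

$$v_i=e_i^T\big\{\tau(I-\hat G)A\Sigma^\beta A^T(I-\hat G)^T+\hat GA\Sigma A^T\hat G^T+m_0^{-1}A\Sigma A^T\big\}e_i .\tag{3}$$

This is at most a known constant $C_1$. Let $\tilde v_i$ be (3) with $S_1,\hat T$ in place of $\Sigma,\Sigma^\beta$. Set $\hat v_i=\min(\tilde v_i,C_1)$ if $\tilde v_i>\hat\sigma_0^2+\sqrt\delta$, and $\hat v_i=\hat\sigma_0^2$ otherwise.

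In the theorems, $\delta=\delta_n\to0$ slowly, as specified in Appendix A.4. This choice does not depend on $\Sigma$. The rule requires polynomially many matrix operations and at most $n+1$ concave maximizations.

## 4. Optimality in the disaggregated model

Let $A=I$. Let $\lambda_1,\dots,\lambda_K$ be the eigenvalues of $M$, and put $\ell_j=\ell(1+\lambda_j)$. Define

$$J_j=\ell_j+\tau\ell_j^\beta,\qquad h_j=\frac{\tau\ell_j^\beta}{J_j},\qquad c_j=\frac{(\lambda_j^2-\rho)_+}{\lambda_j(\lambda_j+\rho)},\qquad \bar J_j=c_jJ_j+(1-c_j)J_0,$$

with $c_j=0$ if $\lambda_j=0$. Let

$$R^*(\Sigma)=r'(\sigma_0^2)\sum_{j=1}^K(h_j-h_0)^2J_j\Big(1-\frac{c_j^2J_j}{\bar J_j}\Big).\tag{4}$$

**Theorem 1A** (Exact minimax regret). *Assume A1 and A3, with $A=I$. For each of the three losses:*

*(a) With the supremum taken over all parameters allowed by A3,*

$$\limsup_{n\to\infty}\ \sup_{\Sigma,\tau,\beta}\ \{\mathcal R(\hat q;\Sigma)-R^*(\Sigma)\}\le0 .$$

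*(b) For every sequence $(\Sigma_n,\tau_n,\beta_n)$ satisfying A3 and every $\nu>0$,*

$$\liminf_{n\to\infty}\Big\{\inf_q\sup_{\Sigma'\in\mathcal N_\nu(\Sigma_n)}\mathcal R(q;\Sigma')-R^*(\Sigma_n)\Big\}\ge0,$$

*where the infimum is over all measurable, possibly randomized, rules.*

We next compare with BMP. Fix $\ell,\tau,\beta$ and $\lambda_1>\dots>\lambda_K>\sqrt\rho$. Let $p_j$ and $\hat p_j$ be the leading eigenvectors of $\Sigma$ and $S$. Consider a base matrix

$$\hat H=\hat hI+\sum_{j=1}^K\hat w_j\hat p_j\hat p_j^T,$$

whose coefficients are functions of $S$ with $\hat h\to h_0$ and $\hat w_j\to w_j$ in probability. CASP uses $w_j=(h_j-h_0)/c_j$. Under quadratic loss, the coordinate-wise oracle knows $\Sigma$ and has regret

$$\mathcal R^{\rm or}=\min_{f\in\mathbb R^n}\mathcal R\big(\eta+\operatorname{diag}(f)\hat H(X-\eta)\mid W\big).\tag{5}$$

This is a lower bound on the conditional regret of CASP. Finally, let

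$$w_j^*=(h_j-h_0)\,c_jJ_j/\bar J_j .\tag{6}$$

**Theorem 2** (Comparison with the coordinate-wise oracle). *In this setting:*

*(a) For every sequence of eigenvectors, $\mathcal R(\hat q\mid W)\le\mathcal R^{\rm or}+o_p(1)$.*

*(b) If $\max_j\|p_j\|_\infty\to0$, then $\mathcal R^{\rm or}\to R^*+\sum_j\bar J_j(w_j-w_j^*)^2$ in probability. For the weights of CASP, the excess over $R^*$ is*

$$\sum_{j=1}^K(h_j-h_0)^2\,\frac{(1-c_j)^2(J_0+c_jJ_j)^2}{c_j^2\,\bar J_j}.\tag{7}$$

When $\beta\ne1$, (7) is positive, and it diverges as $\lambda_K\downarrow\sqrt\rho$ while $R^*$ stays bounded. For example, take $K=\rho=\ell=\tau=1$, $\beta=0$ and $\lambda_1=2$. The optimal regret is $1/6$, ignoring the spike gives $1/4$, and the CASP oracle gives $1/2$.

**Remark 1. A closed-form rule.** In the setting of Theorem 2, take $\hat h=\hat h_0$, consistent estimates of the weights (6), and no rescaling. By (11) below, the conditional regret of this rule tends to $R^*$ for all eigenvectors. The weights of CASP remove the bias of each fixed quadratic form, but they amplify the eigenvector noise, which accumulates over the $n$ coordinates.

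## 5. Optimality in the aggregated model

For $\Xi,\Theta\succeq0$, define

$$\Theta(\Xi)=I-(I+\Xi)^{-1},\qquad \Phi_a(\Theta)=M_a-[M_a;\Theta/\rho_a],$$

with $\Phi_a\equiv M_a$ if $\rho_a=0$. Put $\Psi_a(\Xi)=\Phi_a(\Theta(\Xi))$ and $\Psi=\Psi_1+\Psi_2$. The map $\Psi$ is increasing and $0\preceq\Psi\preceq M$. Hence the iterates $\Psi^t(M)$ decrease to a fixed point $\Xi^*$. Let $\Xi_1^*=\Psi_1(\Xi^*)$.

**Lemma 3** (The fixed point).

*(a) If $0\preceq\Xi\preceq\Psi(\Xi)$, then $\Xi\preceq\Xi^*$.*

*(b) If $\Xi\succeq0$ has the same range as $M$ and $\Xi\succeq\Psi(\Xi)$, then $\Xi\succeq\Xi^*$.*

*(c) The matrix $\Xi^*$ is jointly continuous in $M_1$, $M_2$ and the nonzero $\rho_a$.*

**Theorem 1B** (Exact minimax regret under aggregation). *Assume A1–A3. For each of the three losses, both conclusions of Theorem 1A hold with*

$$R^*(\Sigma)=r'(\sigma_0^2)\,J_0\,\{g(M_1)-g(\Xi_1^*)\}.\tag{8}$$

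The term $g(M_1)$ is the gain from knowing the factors, and $g(\Xi_1^*)$ is the part of that gain which can be learned. Since $R^*$ is continuous, the upper and lower bounds meet as $\nu\downarrow0$.

**Remark 2. Few targets.** If $p=o(n)$, then $\Xi_1^*=M_1$, so the total regret against the Bayes rule tends to zero. Under quadratic loss this extends to any $A$ whose singular values are bounded above and below: apply the rule to $(AA^T)^{-1/2}A$ and transform back.

**Remark 3. Spikes without outliers.** For $K=1$ and $\rho_1,\rho_2>0$, the map $\Psi$ is strictly concave when $M>0$. So $\Xi^*>0$ exactly when

$$\Psi'(0)=M_1^2/\rho_1+M_2^2/\rho_2>1.$$

This holds for $(\rho_1,\rho_2)=(1,9)$ and $(M_1,M_2)=(0.9,2)$. Here $M<\sqrt\rho$ and $M_1<\sqrt{\rho_1}$, so neither $S$ nor $ASA^T$ has an outlying eigenvalue. For $\beta\neq1$ the optimal rule still recovers a positive part of the gain.

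## 6. Discussion

Formula (8) gives the exact cost of not knowing the covariance. It also shows that rules affine in $AX$ suffice for local minimaxity.

The results have limits. The $o(1)$ terms carry no rate, and Definition 2 is designed for the proof rather than for moderate samples. Our regret averages over $X$, whereas the bounds of BMP are conditional on $X$. The exact constant assumes orthonormal rows of $A$, a common loss across coordinates, and given hyper-parameters. We have not determined it without these assumptions.

## Appendix A. Proofs

### A.1 Proofs of Lemmata 1 and 2

**Proof of Lemma 1.** Since $\Sigma^\beta=\ell^\beta(I+V\psi(M)V^T)$, we have $\operatorname{Cov}(AX)=J_0\Omega$ and $\operatorname{Cov}(A\theta)=J_0(h_0\Omega+\Delta)$. Gaussian conditioning gives the mean. The conditional covariance of $AY$ is

$$\{(A\Sigma A^T)^{-1}+(\tau A\Sigma^\beta A^T)^{-1}\}^{-1}+m_0^{-1}A\Sigma A^T.$$

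It dominates $\sigma_0^2I$ because $\beta\ge0$. By the Woodbury identity it equals $\sigma_0^2I+UQU^T$ with $\|Q\|\le C$. This proves (a).

For (b), expand the square and use $U^T\Omega^{-1}U=[M_1;\Lambda]$. When $B=PBP$, the value $\mathcal G(B)$ is unchanged if $U$ is replaced by $\bar U=PU$, keeping $\Lambda,\Gamma$ fixed. The maximizer is therefore $\bar U\Gamma\bar U^T(I+\bar U\Lambda\bar U^T)^{-1}$. Its value is $g(\bar U^T\bar U)$, and its nuclear norm is at most $\|\Gamma\|\operatorname{tr}M$. ∎

**Proof of Lemma 2.** Each batch has size at least $c_\delta m$. By the Gaussian operator norm bound, all $\|S_i\|\le C_\delta$ outside an event of exponentially small probability. For a fixed unit vector $u$,

$$u^T(S_1\cdots S_j-\Sigma^j)u=\sum_{i=1}^ju^T\Sigma^{i-1}(S_i-\Sigma)S_{i+1}\cdots S_ju .$$

In the $i$th term, condition on the later batches and apply Bernstein's inequality. Adding the approximation error, the sum in the lemma is at most $3\delta$ for any fixed unit vector, except with probability $C_\delta e^{-c'm}$. The same holds with any fixed fraction of $\delta$ as the bound on the stochastic errors. The constant $c'>0$ does not depend on $\varepsilon$.

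The spaces $\mathcal U_j+\operatorname{span}(e_i)$ are independent of the batches and have dimension at most $5K^2d$. Each unit sphere has a $1/4$-net of size at most $9^{5K^2d}$, and the norm of a symmetric form is at most twice its maximum on this net. For small $\varepsilon$, a union bound on the stochastic errors over these nets gives the claim. The bound on $\hat\ell$ is another application of Bernstein's inequality. ∎

### A.2 Proof of Lemma 3

For (a), we have $\Xi\preceq\Psi(\Xi)\preceq M$, and iteration gives $\Xi\preceq\Psi^t(M)$ for every $t$.

The maps $\Theta$, $\Phi=\Phi_1+\Phi_2$ and $\Psi$ are increasing and matrix concave. In particular, the derivative $\Psi'_\Xi$ is a positive linear map on symmetric matrices. Call $\Xi$ *stable* if this map has spectral radius at most one. Stability is preserved under limits of $\Xi$ and of the parameters.

*A stable fixed point $\Xi$ equals $\Xi^*$.* By (a), $H=\Xi^*-\Xi\succeq0$. Suppose $H\ne0$, and put $Q=I+\Xi$. For some $c\in(0,1)$,

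$$\Theta(\Xi^*)-\Theta(\Xi)=Q^{-1}[H;Q^{-1}]Q^{-1}\preceq(1-c)Q^{-1}HQ^{-1},$$

because $[H;Q^{-1}]\preceq H(I+H/\|Q\|)^{-1}$. Concavity of $\Phi$ now gives $H\preceq(1-c)\Psi'_\Xi(H)$. Iterating this inequality contradicts stability.

*A matrix $\Xi$ as in (b) is stable.* Concavity gives $\Psi'_\Xi(\Xi)\preceq\Psi(\Xi)-\Psi(0)\preceq\Xi$. All values of $\Psi'_\Xi$ are supported on the range of $M$, where $\Xi$ is positive definite. By positivity, the powers of $\Psi'_\Xi$ are bounded.

If $\Xi$ satisfies the hypotheses of (b), so does $\Psi(\Xi)$, since $\Psi_a(\Xi)$ then has the same range as $M_a$. Hence $\Psi^t(\Xi)$ decreases to a stable fixed point, which is $\Xi^*$. This proves (b).

Taking $\Xi=M$ shows that $\Xi^*$ is stable. Along any convergent sequence of parameters, every limit point of $\Xi^*$ is therefore a stable fixed point of the limiting map. This proves (c). ∎

### A.3 The part of the spikes captured by a Krylov space

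Write the auxiliary data matrix, divided by $\sqrt\ell$, as $\mathbf W=FV^T+Z$. Here $F\in\mathbb R^{m\times K}$ and $Z\in\mathbb R^{m\times n}$ are independent standard Gaussian matrices. We allow $V$ to be random.

Start from subspaces $\mathcal V_{a,0}\subset\operatorname{range}\Pi_a$ of dimension at most $K$. Put $\mathcal V_t=\mathcal V_{1,t}\oplus\mathcal V_{2,t}$, $\mathcal Y_0=\{0\}$, and

$$\mathcal Y_{t+1}=\mathbf W\mathcal V_t,\qquad \mathcal V_{a,t+1}=\mathcal V_{a,t}+\Pi_a\mathbf W^T\mathcal Y_{t+1}.$$

If $\rho_a=0$, keep $\mathcal V_{a,t}=\mathcal V_{a,0}$ instead. Let $\Xi_{a,t}=V^TP_{\mathcal V_{a,t}}V$ and $\Xi_t=\Xi_{1,t}+\Xi_{2,t}$.

**Lemma A.** *Suppose that $(V,\mathcal V_0)$ is independent of $(F,Z)$ and that $V^T\Pi_aV\to M_a$ in probability. Suppose each $\Xi_{a,0}$ converges in probability to a constant matrix with the same range as $M_a$, equal to $M_a$ if $\rho_a=0$. Then for every $\nu>0$ there is a $T$ such that*

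$$\mathbb P(\Xi_{1,T}\succeq\Xi_1^*-\nu I)\to1 .$$

*Moreover, let $(u_i)$ be an orthonormal basis of $\mathcal V_0$. Each column of $P_{\mathcal V_{1,T}}V$ has the form $\sum_i\pi_i(S,\Pi_1)u_i$, where the polynomials $\pi_i$ have bounded degree and $O_p(1)$ coefficients.*

**Proof.** Condition on $V,F,\mathcal V_0$, and reveal $Z$ in the order in which the recursion uses it. Each multiplication is by vectors determined by what has already been revealed. The compression of $Z$ to the complements of the left and right vectors used so far thus remains standard Gaussian.

Put $\Theta_t=F^TP_{\mathcal Y_t}F/m$ and $\mathcal V_{-1}=\{0\}$. Let $Q$ be an orthonormal basis of $\mathcal V_t\ominus\mathcal V_{t-1}$, and let $y=V^TQ$. Then $yy^T=\Xi_t-\Xi_{t-1}$, with $\Xi_{-1}=0$. The new directions in $\mathcal Y_{t+1}$ are the columns of

$$E=m^{-1/2}(I-P_{\mathcal Y_t})(Fy+ZQ).$$

The noise term here is a fresh Gaussian, and all the subspaces have bounded dimension. With $R=F^T(I-P_{\mathcal Y_t})F/m$, the law of large numbers gives

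$$E^TE=I+y^TRy+o_p(1),\qquad m^{-1/2}F^TE=Ry+o_p(1).$$

Projecting out $E$ therefore changes $R$ to

$$R-Ry(I+y^TRy)^{-1}y^TR+o_p(1)=[R;yy^T]+o_p(1).$$

Telescoping from $R=I+o_p(1)$ gives $\Theta_{t+1}=\Theta(\Xi_t)+o_p(1)$.

For a block with $\rho_a>0$, take instead a basis $Q$ of $\mathcal Y_{t+1}\ominus\mathcal Y_t$, with $y=F^TQ/\sqrt m$ and $R=V^T(\Pi_a-P_{\mathcal V_{a,t}})V$. The same calculation applies, now with Gram matrix $\rho_aI+y^TRy+o_p(1)$. Telescoping gives

$$M_a-\Xi_{a,t+1}=[V^T\Pi_aV-\Xi_{a,0};\,\Theta_{t+1}/\rho_a]+o_p(1).$$

By induction, each $\Xi_{a,t}$ has a constant limit in probability. These limits increase with $t$ and satisfy $\Xi_{a,t+1}\succeq\Psi_a(\Xi_t)$, also when $\rho_a=0$. As $t\to\infty$, their sum tends to a matrix $\Xi_\infty\succeq\Psi(\Xi_\infty)$ with the range of $M$. Lemma 3(b) gives $\Xi_\infty\succeq\Xi^*$, and hence $\Xi_{1,\infty}\succeq\Xi_1^*$. This proves the first claim.

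Each new orthonormal basis is obtained from earlier ones in three steps: multiplication by $\mathbf W/\sqrt m$ or $\Pi_a\mathbf W^T/\sqrt m$, subtraction of projections, and multiplication by the inverse square root of a Gram matrix. We have $\|\mathbf W\|/\sqrt m=O_p(1)$, and the Gram matrices above are bounded below with probability tending to one. The second claim follows by induction. ∎

### A.4 Proof of Theorem 1B, upper bound

Fix $\delta$ for now. The constants $C$ in this subsection do not depend on it.

*The linear part.* Let $\gamma_i=v_i-\sigma_i^2$. This is the conditional mean squared difference between the linear part of $\hat q_i$ and the Bayes mean. The bias and the standard deviation of $\operatorname{tr}(S')/n$ are both $O(1/n)$, so $\mathbb E\|(\hat h_0-h_0)I_p\|_F^2=O(1/n)$. Since $\|\hat B\|_F\le C_0$, Lemma 1 gives

$$\sum_i\gamma_i=J_0\{g(M_1)-\mathcal G(\hat B)\}+O_{L^1}(n^{-1/2}).$$

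On the event of Lemma 2, for small $\delta$, no candidate is discarded. The estimated criterion is then within $C\delta$ of $\mathcal G$ on the whole feasible set, because $\|B\|_*\le C_0$ there. On this event,

$$\mathcal G(\hat B)\ge\max_jg(U^TP_{\mathcal U_j}U)-C\delta.\tag{9}$$

*The offsets.* By (1), concavity of $r$, and $\sigma_i^2\ge\sigma_0^2$,

$$\mathcal R(\hat q\mid W)\le r'(\sigma_0^2)\sum_i\gamma_i+C\sum_i(\hat v_i-v_i)^2.$$

The vectors in (3) lie in the spaces covered by Lemma 2, so $|\tilde v_i-v_i|\le C\delta$ on its event. For small $\delta$, a coordinate above the threshold has $v_i-\sigma_0^2\ge\sqrt\delta/2$. A coordinate below it has $0\le v_i-\sigma_0^2\le2\sqrt\delta$. In both cases

$$(\hat v_i-v_i)^2\le C\sqrt\delta\,(v_i-\sigma_0^2)+2(\hat\sigma_0^2-\sigma_0^2)^2 .$$

We have $\mathbb E\sum_i(v_i-\sigma_0^2)\le C$. Off the event, the conditional regret is at most $Cp$. Therefore

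$$\mathcal R(\hat q;\Sigma)\le r'(\sigma_0^2)J_0\big\{g(M_1)-\mathbb E\max_jg(U^TP_{\mathcal U_j}U)\big\}+C\sqrt\delta+o(1).\tag{10}$$

*A good candidate.* Take any sequence of parameters, and pass to a subsequence along which $\ell,\tau,\beta,M_1,M_2$ converge. Apply Lemma A to the first $m'$ observations, with $\mathcal V_{a,0}=\operatorname{range}(P_{\mathcal E_a}V)$. Its hypotheses hold because

$$\Xi_{a,0}=V^TP_{\mathcal E_a}V\to\min(1,\varepsilon/\rho_a)M_a$$

in probability. Write $\Xi^*_{1,\delta}$ and $R^*_\delta$ for the quantities computed with $\rho_a/(1-\delta)$ in place of $\rho_a$.

The $K$ columns of $P_{\mathcal V_{1,T}}V$ involve at most $2K^2$ polynomials, applied to unit vectors of $\mathcal E_1\oplus\mathcal E_2$. Round their coefficients to a fixed finite rational grid. If the grid is large and fine enough, then with probability at least $1-\nu$ the rounding changes the matrix by at most $\nu$. For large $n$, all tuples from this grid appear in Definition 1. So some $\mathcal U_j$ contains the columns of a matrix $\tilde U$ with $\|\tilde U-AP_{\mathcal V_{1,T}}V\|\le\nu$. With probability at least $1-\nu-o(1)$,

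$$U^T(I-P_{\mathcal U_j})U\preceq(U-\tilde U)^T(U-\tilde U)\preceq M_1-\Xi^*_{1,\delta}+C\nu I .$$

The function $g$ is increasing and continuous, and $\nu$ is arbitrary. Hence (10) gives

$$\limsup_n\ \sup\{\mathcal R(\hat q;\Sigma)-R^*(\Sigma)\}\le e(\delta):=C\sqrt\delta+\sup|R^*_\delta-R^*| .$$

By Lemma 3(c) and compactness, $e(\delta)\to0$ as $\delta\to0$.

Finally, choose $\delta_n\to0$ so slowly that three conditions hold: the supremum on the left is at most $e(\delta_n)+\delta_n$, the event of Lemma 2 has probability tending to one, and $d\to\infty$. This proves (a). ∎

### A.5 Proof of Theorem 1B, lower bound

The following lemma says that one new observation carries no usable information about diffuse posterior uncertainty.

**Lemma B.** *Let $H=H_n$ be a random matrix with $K$ columns and $\sup_n\mathbb E\|H\|_F^4<\infty$. Let $\mathcal D$ denote some data, put $\hat H=\mathbb E(H\mid\mathcal D)$, and assume $\mathbb E\|\operatorname{Cov}(\operatorname{vec}H\mid\mathcal D)\|_F^2\to0$. Let $\omega\sim N_K(0,Q)$, with $Q$ fixed, and a standard Gaussian vector $z$ be independent of each other and of $(H,\mathcal D)$. Put $y=H\omega+z$. Then:*

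*(a) The laws of $(\mathcal D,\omega,y)$ and $(\mathcal D,\omega,\hat H\omega+z)$ are $o(1)$ apart in total variation.*

*(b) For uniformly bounded vectors $u=u(\mathcal D,y)$, we have $(H-\hat H)^Tu\to0$ in probability.*

*(c) $\mathbb E\operatorname{Cov}(\omega\mid\mathcal D,y)\succeq[Q;\mathbb E\hat H^T\hat H]-o(1)I$.*

**Proof.** (a) Condition on $(\mathcal D,\omega)$. Let $\alpha,\alpha'$ be independent copies of $(H-\hat H)\omega$. The conditional mean of $|\alpha^T\alpha'|$ is at most

$$t=\|\omega\|^2\|\operatorname{Cov}(\operatorname{vec}H\mid\mathcal D)\|_F=o_p(1).$$

Let $\pi$ be the conditional probability that $\|\alpha\|>L$, so that $\mathbb E\pi\le C/L^2$. Restricting $\alpha$ to the ball of radius $L$ costs at most $\pi$ in total variation. For the restricted law, the $\chi^2$ divergence of $\alpha+z$ from $z$ is $\mathbb Ee^{\alpha^T\alpha'}-1$. This is at most $4e^{L^2}t$ when $\pi\le1/2$. Let $n\to\infty$ and then $L\to\infty$.

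(b) Let $\mathbb P_0$ be the law under which $y=z$. Then

$$\mathbb E_0\|(H-\hat H)^Tu\|^2\le C\,\mathbb E\|\operatorname{Cov}(\operatorname{vec}H\mid\mathcal D)\|\to0.$$

Also $\mathrm{KL}(\mathbb P\|\mathbb P_0)=\mathbb E\|H\omega\|^2/2\le C$. For any event $\mathcal A$ we have $\mathbb P(\mathcal A)\le(\mathrm{KL}+\log2)/\log\{1/\mathbb P_0(\mathcal A)\}$, which transfers the convergence to $\mathbb P$.

(c) Fix a unit vector $w$, and estimate $w^T\omega$ under squared error truncated at $L$. By (a), the risk of any estimator changes by $o(1)$ when $y$ is replaced by $\hat H\omega+z$. In that model the posterior is Gaussian with covariance $[Q;\hat H^T\hat H]\preceq Q$. Its mean minimizes the truncated loss, by symmetry and unimodality. Let $L\to\infty$, and apply Jensen's inequality to the convex map $[Q;\cdot\,]$. ∎

If $\rho_1=0$, then $R^*=0$ and there is nothing to prove. Assume $\rho_1>0$. Pass to a subsequence that attains the lower limit and along which $\ell,\tau,\beta,M_1,M_2$ converge. From now on $M_a$, $\Lambda$, $\Gamma$ and $g$ refer to the limiting values. By Lemma 3(c), we may shrink $V$ slightly and assume $\|M\|<\kappa$.

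**Step 1: the prior and side information.** Put $n_1=p$ and $n_2=n-p$. Extend the rows of $A$ to an orthonormal basis of $\mathbb R^n$. In this basis, give the rows of $V$ in block $a$ independent $N(0,M_a/n_a)$ laws. If $\rho_2=0$, keep the second block fixed and known instead. The resulting covariance belongs to $\mathcal N_\nu(\Sigma_n)$ with probability tending to one.

Let $\xi$ collect the entries of $V$ and $F/\sqrt m$. Give the forecaster the extra observation $\sqrt{sm}\,\xi+z'$, with $z'$ independent and standard Gaussian. Let $\mathcal D_s$ consist of this observation and $\mathbf W$.

For a random vector with finite fourth moments, observed as $\sqrt t\,\xi+z'$, the minimum mean squared error has $t$-derivative equal to minus the expected squared Frobenius norm of the posterior covariance (Payaró and Palomar, 2009; El Alaoui and Montanari, 2022). Applying this conditionally on $\mathbf W$ gives, for any $s_0>0$,

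$$\int_{s_0}^{2s_0}\mathbb E\|\operatorname{Cov}(\xi\mid\mathcal D_s)\|_F^2\,ds\le\frac{\mathbb E\|\xi\|^2}{m}\le\frac Cm .$$

The same bound holds for the reduced systems obtained by deleting one row of $\mathbf W$, or one column from a random block, together with its latent vector and side observation. Choose $s_n\in[s_0,2s_0]$ at which the integrand tends to zero for the full system and for these at most three reduced systems.

Write $\mathcal D=\mathcal D_{s_n}$, and let hats denote posterior means given $\mathcal D$. Along a further subsequence,

$$s_n\to s,\qquad \mathbb E\hat V^T\Pi_a\hat V\to\bar\Xi_a,\qquad \mathbb E\hat F^T\hat F/m\to\bar\Theta .$$

**Step 2: an upper bound on what is learned.** Apply Lemma B(c) with $\omega$ the first row of $F$, with the reduced system as data, and with $H$ equal to $V$ stacked on $\sqrt{s_n}I$. Deleting data can only decrease the expected Gram matrix of a posterior mean. Since the samples are exchangeable,

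$$I-\bar\Theta\succeq[I;\,\bar\Xi_1+\bar\Xi_2+sI].$$

Next take $\omega$ to be $\sqrt{n_a}$ times a row of $V$ in a block with $\rho_a>0$. Now $H$ is $F/\sqrt{n_a}$ stacked on $\sqrt{s_nm/n_a}\,I$. Exchangeability within the block gives

$$M_a-\bar\Xi_a\succeq[M_a;\,(\bar\Theta+sI)/\rho_a].$$

If $\rho_2=0$, then $\bar\Xi_2=M_2$. As $s_0\to0$, every limit point of solutions to these inequalities satisfies $\bar\Xi_a\preceq\Psi_a(\bar\Xi_1+\bar\Xi_2)$. By Lemma 3(a) and compactness,

$$\bar\Xi_1\preceq\Xi_1^*+\chi(s_0)I,\qquad\text{where }\chi(s_0)\to0\text{ as }s_0\to0 .$$

**Step 3: concentration.** Apply Lemma A with $\mathcal V_{a,0}$ spanned by block $a$ of the side observation of $V$. Then $\Xi_{a,0}\to sM_a^2(sM_a+\rho_aI)^{-1}$, which has the range of $M_a$. If $\rho_2=0$, use the known block as the second starting space.

The space $\mathcal V_{1,T}$ is $\mathcal D$-measurable and has bounded dimension. By Step 1, $P_{\mathcal V_{1,T}}(V-\hat V)\to0$ in $L^2$. Thus $\hat U=A\hat V$ satisfies

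$$\hat U^T\hat U\succeq\hat V^TP_{\mathcal V_{1,T}}\hat V=\Xi_{1,T}+o_p(1).$$

Since $T$ is arbitrary, the negative part of $\hat U^T\hat U-\Xi_1^*$ tends to zero in probability. It is bounded, so it also tends to zero in $L^1$. Step 2 bounds the expected trace of this matrix, and so

$$\limsup_n\mathbb E\|\hat U^T\hat U-\Xi_1^*\|_*\le K\chi(s_0).$$

Because $\Lambda\succ0$, the map $[\,\cdot\,;\Lambda]$ is bounded and globally Lipschitz. It follows that $\limsup_n\mathbb Eg(\hat U^T\hat U)\le g(\Xi_1^*)+C\chi(s_0)$.

**Step 4: a quadratic lower bound.** Consider the model $x=U\omega+z$, with $\omega\sim N(0,\Lambda)$ and $z$ independent of everything above. Put

$$\mu=\mathbb E(U\Gamma\Lambda^{-1}\omega\mid V,x)=U\Gamma U^T(I+U\Lambda U^T)^{-1}x .$$

Then $\mathbb E\|\mu\|^2\to g(M_1)$ and $\mathbb E\|\mu\|^4\le C$. For any $u=u(\mathcal D,x)$ with $\|u\|\le L$,

$$\mathbb E\|u-\mu\|^2=\mathbb E\|\mu\|^2-\mathbb E\{2u^TU\Gamma\Lambda^{-1}\omega-\|u\|^2\}.$$

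In the last expectation, replace $U$ by $\hat U$ using Lemma B(b). Then replace $x$ by $\hat U\omega+z$ using Lemma B(a). Each change costs $o(1)$, since the integrands have bounded second moments. In the resulting Gaussian model, the expectation is maximized by the posterior mean of $\hat U\Gamma\Lambda^{-1}\omega$, with value $\mathbb Eg(\hat U^T\hat U)$. Hence

$$\liminf_n\mathbb E\|u-\mu\|^2\ge g(M_1)-g(\Xi_1^*)-C\chi(s_0).$$

**Step 5: return to the predictive loss.** In the actual model, $\Lambda$ and $\Gamma$ are evaluated at $V^TV$ and at the $n$th values of $\ell,\tau,\beta$. They converge in probability to the limits used in Step 4. The two conditional covariances of $x$ dominate $I$ and differ by $o_p(1)$ in Frobenius norm. So the two joint laws of $(V,\mathcal D,x)$ are $o(1)$ apart in total variation.

Let $q^0=A\eta+h_0A(X-\eta)+\mathcal F(\sigma_0^2)\mathbf 1$, and put $w=(q^{\rm B}-q^0)/\sqrt{J_0}$. Under the prior, $\max_i\|U^Te_i\|^2=O_p(\log n/n)$ and $\|U^Tx\|=O_p(1)$. By Lemma 1(a), $\|w-\mu\|=o_p(1)$, and $\|w\|_\infty\le n^{-1/4}$ with probability tending to one.

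Given any rule $q$, clip the coordinates of $(q-q^0)/\sqrt{J_0}$ to $[-n^{-1/4},n^{-1/4}]$. Project the result onto the ball of radius $L$, and call it $u$. If $\|w\|_\infty\le n^{-1/4}$, clipping does not increase the excess loss, by convexity of $D$. If $\|w\|\le L$, projection does not increase the distance to $w$. Averaging over the prior and using (1),

$$\sup_{\Sigma'\in\mathcal N_\nu(\Sigma_n)}\mathcal R(q;\Sigma')\ge r'(\sigma_0^2)J_0\,\mathbb E\big[\|u-\mu\|^2\,\mathbf 1\{\|\mu\|\le L-1\}\big]-o(1).$$

The integrand is bounded, so we may compute the expectation in the model of Step 4. There, removing the indicator changes it by at most $C/L^2$. Apply Step 4, and let $L\to\infty$ and $s_0\to0$. This proves (b). ∎

### A.6 Proofs of Theorems 1A and 2

**Proof of Theorem 1A.** Here $M_2=0$, and we may take $M$ diagonal. The iterates of $\Psi$ stay diagonal. The $j$th entry of $\Xi^*$ is the largest nonnegative solution of

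$$\xi=\frac{\lambda_j^2\xi}{\rho+(\rho+\lambda_j)\xi},$$

which is $c_j\lambda_j$. Also $J_0\lambda_j\Lambda_{jj}=J_j-J_0$ and $J_0\lambda_j\Gamma_{jj}=J_j(h_j-h_0)$. Substituting into (2) turns (8) into (4). ∎

**Proof of Theorem 2.** We use the following limits in probability for distinct spikes above $\sqrt\rho$ (Baik and Silverstein, 2006; Paul, 2007; Benaych-Georges and Nadakuditi, 2012):

- The $j$th eigenvalue of $S$ tends to $\ell(1+\lambda_j)(1+\rho/\lambda_j)$ for $j\le K$.
- The next eigenvalue tends to the smaller value $\ell(1+\sqrt\rho)^2$.
- $(p_i^T\hat p_j)^2\to c_j\mathbf 1\{i=j\}$ for $i,j\le K$.

Let $P$ and $\hat P$ have columns $p_j$ and $\hat p_j$. By rotation invariance, the direction of $(I-PP^T)\hat p_j$ is uniform, up to sign, in the complement of the spikes. All its coordinates are therefore uniformly $o_p(1)$. This gives $\|\hat P^Te_i\|\le\|P^Te_i\|+o_p(1)$, uniformly in $i$.

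Rescaling $f$ in (5) lets us replace $\hat H$ by $h_0I+B_0$, where $B_0=(h_0/\hat h)\sum_j\hat w_j\hat p_j\hat p_j^T$. By Lemma 1, the regret at $f=\mathbf 1$ tends to

$$\sum_j\big\{(h_j-h_0)^2J_j-2w_j(h_j-h_0)c_jJ_j+w_j^2\bar J_j\big\}=R^*+\sum_j\bar J_j(w_j-w_j^*)^2.\tag{11}$$

Put $b_i=(h_0I+B_0)e_i$ and $t_i=\|P^Te_i\|+\|\hat P^Te_i\|$. Optimizing $f_i$ lowers the regret by

$$J_0\,\{b_i^T\Omega(\Omega^{-1}\Delta-B_0)e_i\}^2\big/\,b_i^T\Omega b_i .$$

With probability tending to one, the following bounds hold for all $i$. We have $\Omega b_i=h_0e_i+O(t_i)$. The vector $(\Omega^{-1}\Delta-B_0)e_i$ has norm $O(t_i)$, and its $i$th entry is $O(t_i^2)$. The reduction is thus $O(t_i^4)$ when $t_i$ is small.

Let $\mathcal I=\{i:\|P^Te_i\|>\nu\}$, so that $|\mathcal I|\le K/\nu^2$. Since $\sum_it_i^2\le4K$, fixing $f_i=1$ outside $\mathcal I$ costs at most $C\nu^2+o_p(1)$. Under the hypothesis of (b), $\mathcal I$ is eventually empty for every $\nu$. Then (11) proves (b), and substituting the weights of CASP gives (7).

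For (a), suppose $f_i=1$ outside $\mathcal I$. Then the row and column spaces of $\operatorname{diag}(f)(h_0I+B_0)-h_0I$ lie in $\mathcal U^\circ=\operatorname{span}(\hat P,\,e_i:i\in\mathcal I)$. Lemma 1 gives

$$\mathcal R^{\rm or}\ge J_0\{g(M)-g(V^TP_{\mathcal U^\circ}V)\}-C\nu^2-o_p(1).\tag{12}$$

It remains to compare $\mathcal U^\circ$ with the candidate $\mathcal U_0$. We have $\max_i|S'_{ii}-\Sigma_{ii}|=o_p(1)$. The numbers $\Sigma_{ii}-\ell$ are nonnegative, have bounded sum, and exceed $c\nu^2$ on $\mathcal I$. Since $d\to\infty$, the space $\mathcal U_0$ contains every $e_i$ with $i\in\mathcal I$, with probability tending to one.

Let $\tilde P$ contain the leading $K$ eigenvectors of $S'$. It is independent of the held-out observations, so

$$\mathbb E\|\{S-(m'/m)S'\}\tilde P\|_F^2\le C\delta_n+o(1)\to0.$$

Its columns are thus approximate eigenvectors of $S$, with eigenvalues separated from the bulk. Hence $\|\tilde P\tilde P^T-\hat P\hat P^T\|=o_p(1)$.

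The rows of $\hat P$ indexed by $\mathcal I$ form a matrix of norm at most $\sqrt{c_1}+o_p(1)$, and $c_1<1$. The spanning vectors of $\mathcal U^\circ$ therefore have a Gram matrix bounded below. So replacing $\hat P$ by $\tilde P$ changes $P_{\mathcal U^\circ}$ by $o_p(1)$, and

$$g(V^TP_{\mathcal U_0}V)\ge g(V^TP_{\mathcal U^\circ}V)-o_p(1).$$

Combine this with (9) and (12), and let $\nu\to0$. ∎
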